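\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE\bf Deep hierarchies of sweeping balls follow the curve shortening flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a structured crowd in which a coordinator repeats a closed route of length $L$, and each of $n$ successive levels is swept by a ball of radius $r$ centered at the level above. This cascade is the optimal response in a multilevel sweeping control problem when there is no ambient drift and the truncation of the normal cone is at least the coordinator's speed. We prove that the periodic route of level $n$ is the curve shortening flow of the coordinator's route at time $nr^2/2$, with an error of at most $260\,rL\log(3+L/r)$ in the area between the two curves. The estimate holds for every Lipschitz route, in every dimension and at every depth, including past the singularities of the flow. Among bounds valid for all routes, its order is optimal up to the logarithm. For a simple planar route, the motion dies out when the total area of the disks reaches the enclosed area, up to the same error. An example solves a multilevel time-optimal problem within an error independent of $n$.
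\end{abstract}

\section{Introduction}\label{sec:intro}

Large crowds, convoys and teams of vehicles are seldom steered member by member. A coordinator moves a group, the agent of that group moves a subgroup, and so on, and each level only has to stay close to the one above. Cao, Khalil, Mordukhovich, Nguyen and Pereira \cite{CKMNP} modeled two such levels: the upper level translates disks, and the population of each disk obeys a controlled sweeping process while minimizing its effort. They studied necessary optimality conditions (see also \cite{KP}), and ended by proposing structures in which sweeping acts on more than one level.

For such structures there is a basic question that optimality conditions do not answer: what remains of the coordinator's route after it has been passed down many levels? We answer it for one chain of command of arbitrary depth. Non-overlapping constraints between different chains are not considered.

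The coordinator $x^0=y$ moves in $\R^d$ with speed at most $V$. Let $D_k$ be the closed ball of radius $r_k$ about the origin. Given $x^{k-1}$ and any horizon $T$, level $k$ solves the lower level problem of \cite{CKMNP} with drift $f(x,u)=u$:
\begin{align*}
(P^k)\quad&\text{Minimize }\int_0^T|u^k(t)|^2dt\\
\text{subject to}\quad&\dot x^k\in u^k-N^M_{D_k+x^{k-1}(t)}(x^k)\quad\text{a.e.},\\
&u^k(t)\in U,\quad x^k(t)\in D_k+x^{k-1}(t).
\end{align*}
Here $N^M$ is the normal cone intersected with the ball of radius $M$.

We show that, for periodic $y$ and $M\ge V$, depth acts as the time variable of the \emph{curve shortening flow}, in which a curve moves with velocity equal to its curvature vector. Level $k$ advances this flow by the time $r_k^2/2$. The route may have corners, cross itself or retrace itself, the flow may become singular, and the levels may stop and restart infinitely often. The error estimate depends only on the length of the route and on the radii.

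A single level is Moreau's sweeping process \cite{Moreau}, also known as the vector play operator \cite{Krejci} and as the tractrix flow \cite{LP}. While it stays in contact with the boundary, it moves like the rear wheel of a bicycle. For bicycles, it is classical that an area $\pi r^2$ separates the front track from a closed convex rear track, and that squared radii subtract along circles. Levi and Tabachnikov \cite{LT} proved Menzin's conjecture that a convex front track enclosing more than $\pi r^2$ has an attracting closed rear track. Theorem \ref{thm:depth} is an approximate many-level counterpart of this threshold, without convexity.

Curve shortening has appeared in control as a designed feedback law \cite{SBF} and as the limit of a two-person game \cite{KS}. The game converges to the level set flow, which can thicken a self-crossing curve into a region. Error estimates for parametric schemes such as \cite{Dziuk} assume a smooth solution. We know of no earlier result identifying the limit of the sweeping hierarchy, nor of a discrete approximation of the flow with an error bound valid for all rectifiable closed curves and all times. The continuation of the flow past singularities that we use is due to Altschuler and Grayson \cite{AG}; see also \cite{Deck,Perelman,Hatt}.

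\vspace{.1cm}
{\bf Notation.} Let $\T=\R/\mathbb Z$. A \emph{route} is a Lipschitz map $c:\T\to\R^d$, and $L(c)$ is its length. It is \emph{regular} if it is $C^\infty$ and $\dot c$ never vanishes. Then $s$ denotes arclength, $\kappa$ the curvature vector and $\perp$ the normal component. We write $|a\wedge b|$ for the area of the parallelogram spanned by $a,b$, and $\operatorname{Var}$ for total variation over one period.

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:main} states the results. The proofs occupy Section \ref{sec:proof}. Examples are given in Section \ref{sec:ex}, and open questions in Section \ref{sec:con}.

\section{Assumptions}\label{sec:ass}

We work in any dimension $d\ge2$ under the following hypotheses.
\begin{itemize}
\item[H1] The path $y$ is Lipschitz and periodic, with $|\dot y|\le V$.
\item[H2] The radii satisfy $r_1\ge r_2\ge\dots\ge r_n>0$.
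\item[H3] $0\in U$ and $M\ge V$.
\end{itemize}
They reduce the multilevel problem to a cascade with a well defined steady regime. For one level, facts of this kind are standard \cite{Krejci}.

\begin{lemma}\label{lem:basic}
Under H1--H3, the only optimal control of each $(P^k)$ is $u^k=0$, and
\begin{equation}\label{cascade}
\dot x^k\in-N_{D_k+x^{k-1}(t)}(x^k),\qquad k=1,\dots,n.
\end{equation}
This system has a solution with the same period as $y$. If $x^k$ is nonconstant in that solution, then $x^1,\dots,x^k$ attract the corresponding levels of every solution as $t\to\infty$. If $x^k$ is constant, so are all later levels.
\end{lemma}

From now on $(x^k)$ is such a periodic solution. We say that level $k$ \emph{moves} if $x^k$ is nonconstant, and \emph{rests} otherwise. Since \eqref{cascade} is invariant under changes of time, we take the period to be $1$. We write $L=L(y)$.

\section{The limit of the hierarchy}\label{sec:main}

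We compare two routes by the least area swept in deforming one into the other:
\[
\A(c_0,c_1):=\inf_H\int_0^1\!\!\int_\T|\partial_tH\wedge\partial_\lambda H|\,dt\,d\lambda ,
\]
where $H$ ranges over Lipschitz homotopies from $c_0$ to $c_1$. This is a pseudometric, and equalities involving the flow below are understood up to distance zero. It does not see orientation preserving changes of parameter, or spikes that are retraced exactly. All constant routes are at distance zero from each other, and $\A(c):=\A(c,\text{constant})$ is the least area of a disk spanning $c$.

The linear homotopy gives
\begin{equation}\label{lin}
\A(c_0,c_1)\le\tfrac12\|c_0-c_1\|_\infty\big(L(c_0)+L(c_1)\big).
\end{equation}
By the Arzel\`a--Ascoli theorem, the routes in a fixed closed ball with length at most a fixed number therefore form an $\A$-compact set. By Stokes' theorem, $\A$ controls line integrals. In particular, the signed area $S(c)=\frac12\oint\det(c,dc)$ of a planar route satisfies $|S(c_0)-S(c_1)|\le\A(c_0,c_1)$.

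The classical flow $\partial_\tau c=\kappa$ becomes singular in finite time. Following \cite{AG,Deck}, we continue it by means of the equation
\begin{equation}\label{ramp}
\partial_\tau\gamma^\epsilon=\frac{\partial_t^2\gamma^\epsilon}{\epsilon^2+|\partial_t\gamma^\epsilon|^2},\qquad\gamma^\epsilon(0)=c .
\end{equation}

\begin{proposition}\label{prop:flow}
For smooth $c$ and every $\tau\ge0$, the routes $\gamma^\epsilon(\tau)$ converge in $\A$, as $\epsilon\downarrow0$, to a route $\Phi_\tau c$. The maps $\Phi_\tau$ extend to all routes, and:
\begin{itemize}
\item[1.] $\A(\Phi_\tau c_0,\Phi_\tau c_1)\le\A(c_0,c_1)$.
\item[2.] $\A(\Phi_\tau c,c)\le\sqrt\tau\,L(c)$.
\item[3.] $\Phi_{\sigma+\tau}=\Phi_\tau\Phi_\sigma$.
\item[4.] For regular $c$, $\Phi_\tau c$ is the classical curve shortening flow as long as the latter exists.
\end{itemize}
\end{proposition}

Comparing solutions of \eqref{ramp} by the area between them is an idea of \cite{AG}, also used in \cite{Perelman}. We prove the proposition because we need it in this form. The new results are the three theorems below, in which
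\[
\tau_n:=\frac12\sum_{k=1}^nr_k^2,\qquad E_n:=260\,r_1L\log\Big(3+\frac L{r_n}\Big).
\]

\begin{theorem}\label{thm:main}
Let H1--H3 hold. Then, for every $n\ge1$,
\[
\A\big(x^n,\Phi_{\tau_n}y\big)\le E_n .
\]
\end{theorem}
\smallskip

For equal radii $r$, the bound does not depend on $n$ and tends to zero with $r$. Section \ref{sec:ex} gives routes with $L/r$ arbitrarily large and error at least $rL/15$.

The second theorem says how deep a command can reach.

\begin{theorem}\label{thm:depth}
Let H1--H3 hold.
\begin{itemize}
\item[1.] If level $n$ moves, then
\[
\A(x^n)+\sum_{k=1}^n\pi r_k^2\le\A(y)+E_n .
\]
\item[2.] Let $d=2$, and let $y$ be injective on $\T$ and enclose the area $A$. Then level $n$ moves if $\sum_{k\le n}\pi r_k^2<A-E_n$, and rests if $\sum_{k\le n}\pi r_k^2>A+E_n$.
\end{itemize}
\end{theorem}

Thus a simple planar route keeps asymptotically $A/(\pi r^2)$ levels of equal radius $r\to0$ in motion, whatever its shape.

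While the flow is smooth and embedded, the approximation also holds pointwise, without the logarithm.

\begin{theorem}\label{thm:point}
Let H1--H3 hold. Suppose that $y$ is regular and that its classical flow $\Gamma_\tau$ exists and is embedded for $0\le\tau\le\bar\tau$. There are $C,r_*>0$, depending only on this flow, such that the Hausdorff distance between $x^n(\T)$ and $\Gamma_{\tau_n}$ is at most $Cr_1$ whenever $r_1\le r_*$ and $\tau_n\le\bar\tau$.
\end{theorem}

\section{Proofs}\label{sec:proof}

Two difficulties have to be met. The flow has singularities, so we cannot expand around it. The levels also lose contact with the boundaries of their balls, which creates new corners even from smooth data.

For the first difficulty, we use the contraction property of $\Phi$ to reduce the error to a sum of one-level defects, evaluated on the hierarchy itself. For the second, we bound each defect by the decrease of a functional made of the length and a curvature entropy. The entropy grows linearly in the curvature, so it remains finite at corners.

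\subsection{One level, and proof of Lemma \ref{lem:basic}}

Let $y$ be any Lipschitz path, and let $x$ be swept by the ball of radius $r$ about $y$. By \cite{Moreau}, each admissible initial point gives a unique Lipschitz solution, which depends continuously on that point. Put
\[
z=(y-x)/r,\qquad\alpha=|\dot x|,\qquad\Sigma=\{t:|z(t)|=1\}.
\]
The inclusion says that $\dot x=\alpha z$, with $\alpha=0$ a.e.\ off $\Sigma$. Since $\langle z,\dot z\rangle=0$ a.e.\ on $\Sigma$,
\begin{equation}\label{pyth}
\dot y=\alpha z+r\dot z,\qquad|\dot y|^2=\alpha^2+r^2|\dot z|^2 .
\end{equation}
Speeds therefore do not increase down the cascade, and the truncation at $M\ge V$ is never violated. So $u^k=0$ is feasible, and it is the only control of zero cost. Also, the levels below a constant level are constant. Brouwer's theorem gives a periodic solution when $y$ is periodic; we call it a \emph{follower} of $y$.

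Let $(\tilde y,\tilde x)$ be a second pair with $|y-\tilde y|\le\eta$. On $\Sigma$ we have $2\langle z,z-\tilde z\rangle\ge|z-\tilde z|^2$, and symmetrically on $\tilde\Sigma$. As $x-\tilde x=y-\tilde y-r(z-\tilde z)$,
\[
\frac{d}{dt}\frac{|x-\tilde x|^2}{2}\le(\alpha+\tilde\alpha)\Big(\eta-\frac{(|x-\tilde x|-\eta)_+^2}{2r}\Big).
\]
If one of $x,\tilde x$ is periodic and nonconstant, then $\int^\infty(\alpha+\tilde\alpha)=\infty$, and hence
\begin{equation}\label{stab}
\limsup_{t\to\infty}|x-\tilde x|\le\eta+\sqrt{2r\eta}.
\end{equation}
Applied level by level, starting from large times, this proves the attraction and completes the proof of Lemma \ref{lem:basic}. For two followers that are not both constant, \eqref{stab} bounds $\|x-\tilde x\|_\infty$.

Now let $x$ be a nonconstant follower. On each component $J$ of $\T\setminus\Sigma$, replace $z$ by a shortest arc of the unit sphere with the same endpoints, run at constant speed. Denote its length by $\omega_J$. We obtain a Lipschitz unit vector field $\zeta$ with
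\begin{equation}\label{zeta}
\dot x=\alpha\zeta,\qquad\omega_J\le\frac\pi2\int_J|\dot z|,
\end{equation}
and $\dot\zeta=\dot z$ a.e.\ on $\Sigma$. Since $\int\alpha\zeta=0$, the closed curve $\zeta$ lies in no open hemisphere. By Fenchel's lemma $\int|\dot\zeta|\ge2\pi$, so $\int|\dot z|\ge4$. Minkowski's inequality and \eqref{pyth} now give
\begin{equation}\label{length}
L(y)^2-L(x)^2\ge\Big(r\int|\dot z|\Big)^2\ge16r^2 .
\end{equation}

\subsection{The flow, and proof of Proposition \ref{prop:flow}}

Equation \eqref{ramp} says that the graph $(\gamma^\epsilon,\epsilon t)$ in $\R^d\times(\R/\epsilon\mathbb Z)$ moves by curve shortening, up to tangential motion. Such graphs, called ramps, flow smoothly for all time \cite{AG,Perelman}: the maximum principle bounds the last component of the unit tangent from below, and the ratio of $|\kappa|$ to that component from above. The solution depends smoothly on $(c,\epsilon)$ and stays in the convex hull of $c$.

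In this proof, $\kappa$ and $ds=\mu\,dt$ refer to the graph, with $\mu=(\epsilon^2+|\partial_t\gamma^\epsilon|^2)^{1/2}$. Along normal trajectories $\partial_\tau ds=-|\kappa|^2ds$. Hence both the length of the graph and $\iint|\kappa|^2ds\,d\tau$ are at most $L(c)+\epsilon$.

Let $(c_\lambda,\epsilon_\lambda)$ be a smooth family of data, with solutions $\gamma_\lambda$. Fix $\lambda_0$, and let $\epsilon,\epsilon'$ be the value and derivative of $\epsilon_\lambda$ there. The graph $(\gamma_\lambda,\epsilon t)$ has normal velocity equal to its curvature vector times
\[
(\epsilon^2+|\partial_t\gamma_\lambda|^2)/(\epsilon_\lambda^2+|\partial_t\gamma_\lambda|^2).
\]
Differentiate at $\lambda_0$. The normal field $W=(\partial_\lambda\gamma_\lambda,0)^\perp$ satisfies
\[
\nabla_\tau W=\nabla_s^2W+\langle W,\kappa\rangle\kappa-2\epsilon\epsilon'\mu^{-2}\kappa ,
\]
where $\nabla$ is the normal connection and $\nabla_\tau$ is taken along normal trajectories. Thus $w=(|W|^2+\delta^2)^{1/2}$ satisfies
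\[
\partial_\tau w\le\partial_s^2w+|\kappa|^2w+2\epsilon|\epsilon'|\mu^{-2}|\kappa| .
\]
On integration, the second term cancels against $\partial_\tau ds$. For the last term use the Cauchy--Schwarz inequality and $\int\mu^{-4}ds\le\epsilon^{-3}$. Letting $\delta\to0$ gives
\begin{equation}\label{W}
\Big[\int|W|\,ds\Big]_0^\tau\le2|\epsilon'|\sqrt{\tau(L(c_{\lambda_0})+\epsilon)/\epsilon}.
\end{equation}
Note that $|W|^2\mu^2=|\partial_t\gamma\wedge\partial_\lambda\gamma|^2+\epsilon^2|\partial_\lambda\gamma|^2$.

First fix $c$ and take $\epsilon_\lambda=\lambda$. Integrating \eqref{W} in $\lambda$ gives, for $0<\tilde\epsilon<\epsilon$,
\begin{equation}\label{cauchy}
\A\big(\gamma^\epsilon(\tau),\gamma^{\tilde\epsilon}(\tau)\big)\le4\sqrt{\tau\epsilon(L(c)+\epsilon)} .
\end{equation}
By compactness the limit $\Phi_\tau c$ exists. It can be taken in the convex hull of $c$, with length at most $L(c)$.

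Next fix $\epsilon$ and let $c_\lambda$ be a smooth homotopy. Integrating \eqref{W} and letting $\epsilon\to0$ bounds $\A(\Phi_\tau c_0,\Phi_\tau c_1)$ by the area of the homotopy. The areas of the mollifications of a Lipschitz homotopy converge to its area, so item 1 holds for smooth routes. Mollification, \eqref{lin} and compactness then extend $\Phi_\tau$ and item 1 to all routes.

It suffices to check items 2 and 3 for smooth $c$. The homotopy $\gamma^\epsilon$ has area at most $\iint|\kappa|\,ds\,d\tau\le\sqrt\tau(L(c)+\epsilon)$, which gives item 2. By \eqref{cauchy} with initial datum $\gamma^\epsilon(\sigma)$, the distance from $\gamma^\epsilon(\sigma+\tau)$ to $\Phi_\tau\gamma^\epsilon(\sigma)$ tends to zero. With item 1, this gives item 3. In particular $\tau\mapsto\Phi_\tau c$ is continuous.

For regular $c$, equation \eqref{ramp} is uniformly parabolic for a short time, down to $\epsilon=0$, where it parametrizes the classical flow. Continuous dependence gives item 4 for a short time. Item 3 and continuity extend it to the whole interval of existence. \eop

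We also need an estimate for approximate solutions. The rate $2\pi$ at which spanning area decreases is known; see \cite{Perelman}.

\begin{lemma}\label{lem:duh}
Let $c(\tau)$, $0\le\tau\le h$, be a smooth family of regular routes, and let $R=\int_0^h\!\int|(\partial_\tau c)^\perp-\kappa|\,ds\,d\tau$. Then
\begin{gather*}
\A(\Phi_hc(0),c(h))\le R,\\
\A(c(h))-\A(c(0))+2\pi h\le R .
\end{gather*}
\end{lemma}
\smallskip

\pf Let $p(\tau)$ be the inner integral in $R$. Item 4 and the linear homotopy give
\begin{equation}\label{dini}
\A\big(\Phi_\eta c(\tau),c(\tau+\eta)\big)\le\eta\,p(\tau)+o(\eta).
\end{equation}
By items 1 and 3, the continuous function $\A(\Phi_\tau c(0),c(\tau))$ has upper right derivative at most $p(\tau)$. This proves the first inequality.

For the second we may assume that every $c(\tau)$ is embedded: append the two coordinates $\delta(\cos2\pi t,\sin2\pi t)$, and let $\delta\to0$ at the end. A regular embedded closed curve $c$ in Euclidean space bounds a disk of least area $\A(c)$, with a weakly conformal parametrization that is smooth up to the boundary \cite{Douglas,HH}. Remove a small parameter disk around an interior immersed point. By \eqref{lin}, for small $\eta$ there is a round circle $o$ of radius $\sqrt{2\eta}$ with
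\[
\A(c,o)\le\A(c)-2\pi\eta+O(\eta^{3/2}).
\]
Since $\Phi_\eta o$ is a point, item 1 gives the same bound for $\A(\Phi_\eta c)$. By \eqref{dini}, the upper right derivative of $\A(c(\tau))$ is at most $p(\tau)-2\pi$. \eop

\subsection{The defect of one level}

For a route $y$ and a follower $x$ with radius $r$, define
\[
\df_r(y,x):=\max\big\{\A(\Phi_{r^2/2}y,x),\ \A(x)-\A(y)+\pi r^2\big\}.
\]
In Lemmas \ref{lem:def} and \ref{lem:ent}, the leader $y$ is regular and parametrized by arclength. Primes and integrals refer to that parameter. Put
\[
e=y',\quad b=\langle e,z\rangle,\quad q=r|z'|,\quad g=|e'-z'|,
\]
and $\Delta=L(y)-L(x)=\int(1-\alpha)$. From \eqref{pyth},
\begin{equation}\label{ids}
\begin{gathered}
rz'=e-\alpha z,\qquad\langle e,z'\rangle=q^2/r,\\
1-\alpha\le q^2=1-\alpha^2\le2(1-\alpha),\qquad|e-z|\le2q .
\end{gathered}
\end{equation}

Taking the scalar product of the first identity with $z$ gives, a.e.,
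\[
\alpha=b\,1_\Sigma,\qquad\tfrac r2(|z|^2)'=b\,1_{\Sigma^c}.
\]
On the open set $\{b<0\}$, the set $\Sigma$ is thus null and $|z|$ strictly decreases. Hence $b\ge0$ everywhere on $\Sigma$. On a component $I$ of $\{b>0\}$, $|z|$ is nondecreasing, so $I\cap\Sigma$ is a terminal segment of $I$. If $I$ is the whole circle, then so is $\Sigma$.

Two facts follow. First, $b=0$ at the left endpoint of each interval $J$ of $\Sigma^c$. Second, $b\,1_{I\cap\Sigma}$ has variation at most $\int_I|b'|$, and therefore $\operatorname{Var}\alpha\le\int|b'|$.

\begin{lemma}\label{lem:def}
For regular $y$,
\[
\df_r(y,x)\le16r\Big(\frac r4\int g+\Delta\Big).
\]
\end{lemma}
\smallskip

\pf Since $b'=\langle e',z-e\rangle+q^2/r$, \eqref{ids} gives $|b'|\le2g+3q^2/r$. Consequently
\begin{equation}\label{var}
\begin{aligned}
\operatorname{Var}(rz')&\le\int|e'-\alpha z'|+\operatorname{Var}\alpha\\
&\le\int\big(3g+4q^2/r\big).
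\end{aligned}
\end{equation}
Join $y$ to $x$ by the family
\[
c=y-(1-\theta)rz,\qquad\tau=\tfrac12r^2(1-\theta^2),
\]
as $\theta$ decreases from $1$ to $0$. Then $c'=\alpha z+\theta rz'$ and $\partial_\tau c=-z/(r\theta)$, so that
\[
c'\wedge\partial_\tau c=z\wedge z',\quad|c'|\ge\theta,\quad0\le1-|c'|^2\le q^2 .
\]
The integrand of $R$ in Lemma \ref{lem:duh}, written in the present parameter, is $|c'\wedge(\partial_\tau c-c''/|c'|^2)|$. It is at most
\begin{equation}\label{split}
\Big|c'\wedge\partial_\tau c-\frac{c'\wedge z'}{|c'|^2}\Big|+\frac{|c''-z'|}{|c'|}.
\end{equation}
The first term is bounded by
\[
|z'|\Big(|z-e|+|e-c'|+\frac{1-|c'|^2}{|c'|}\Big)\le\frac{4q^2}{r\theta}.
\]

Since $z$ need not be smooth, we apply Lemma \ref{lem:duh} on $\theta_0\le\theta\le1$ to $c_j=y-(1-\theta)rz_j$, where $z_j$ are mollifications of $z$. We keep $z'$ itself in \eqref{split}. As $r|z_j'|\le1$, we still have $|c_j'|\ge\theta$, so these routes are regular.

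The first term of \eqref{split} converges boundedly a.e.\ to the one just estimated. The second is at most $(g+r|z_j''|)/\theta$, and $\int r|z_j''|\le\operatorname{Var}(rz')$. The factor $1/\theta$ is cancelled by $|d\tau|=r^2\theta\,d\theta$. By \eqref{var},
\[
\limsup_jR\le r^2\int\big(4g+8q^2/r\big)\le4r^2\int g+16r\Delta .
\]
Let $j\to\infty$ and then $\theta_0\to0$, using \eqref{lin} and the continuity of the flow. \eop

\subsection{A curvature entropy}

For $\rho>0$ and a regular route $c$, set
\[
f_\rho(p)=\rho p-\log(1+\rho p),\qquad\F_\rho(c)=\int f_\rho(|\kappa|)\,ds .
\]
Let $F_\rho(a,p)=af_\rho(p/a)$, extended continuously by $F_\rho(0,p)=\rho p$. For a follower $x$ of any route, define
\[
\F^*_\rho(x)=\int F_\rho(\alpha,|\dot\zeta|)\,dt
\]
if $x$ is nonconstant, and $\F_\rho^*(x)=0$ otherwise. This integral is invariant under changes of parameter.

\begin{lemma}\label{lem:rec}
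A nonconstant follower $x$ is a uniform limit of regular routes $c_j$ with $L(c_j)\to L(x)$ and $\F_\rho(c_j)\to\F_\rho^*(x)$.
\end{lemma}

\pf Let $\alpha_j$ be a mollification of $\alpha$ plus $1/j$, and let $\zeta_j$ be a mollification of $\zeta$ normalized to unit length. Then $w_j=\int\alpha_j\zeta_j/\int\alpha_j\to0$. For large $j$,
\[
c_j(t)=x(0)+\int_0^t\alpha_j(\zeta_j-w_j)
\]
is closed and regular. Its speed tends to $\alpha$, and the derivative of its unit tangent tends to $\dot\zeta$, both boundedly a.e. Dominated convergence applies. \eop

The next lemma is the main estimate.

\begin{lemma}\label{lem:ent}
Let $y$ be regular, $\rho\ge r$, $\tilde\rho=(\rho^2+r^2)^{1/2}$ and $\Lambda\ge\log(2+\rho/r)$. Then
\[
\F^*_{\tilde\rho}(x)+\frac r4\int g\le\F_\rho(y)+9\Lambda\Delta+\frac{r^2}{\rho^2}L(y).
\]
\end{lemma}
\smallskip

\pf Note that $\Lambda\ge1$ and $\tilde\rho\le\rho+r$. From $1+\rho p\le(1+\rho/r)(1+rp)$ and $\log(1+X)\le1+X/2$ we get
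\begin{equation}\label{flow}
f_\rho(p)\ge(\rho-r/2)p-2\Lambda .
\end{equation}
If $x$ is constant, then $\Delta=L(y)$ and $rg\le r|e'|+1$, so \eqref{flow} proves the lemma. Assume now that $x$ is nonconstant.

\emph{Step 1: the contact set.} Almost everywhere on $\Sigma$ we have $\alpha=b$. There the vector $\nu=(be-z)/r$ satisfies
\begin{gather*}
|\nu|=|z'|,\qquad r|\nu-z'|\le2(1-\alpha),\\
\langle\nu,e'-\nu\rangle=-b'/r .
\end{gather*}
The function $w\mapsto f_\rho(|w|)$ on $\R^d$ has gradient $\rho^2w/(1+\rho|w|)$. Its Hessian is at least $(\rho^{-1}+|w|)^{-2}$ times the identity. Put $m=\rho^{-1}+|\nu|$, $X=|e'-\nu|/m$, and
\[
G(\beta)=\int_0^\beta\frac{\rho^2\,dv}{r+\rho\sqrt{1-v^2}},\qquad|\beta|\le1 .
\]
Taylor's formula at $\nu$, with integral remainder, gives
\[
f_\rho(|e'|)\ge f_\rho(|z'|)-(G\circ b)'+X-\log(1+X).
\]
For $0\le\beta\le\frac12$, minimizing in $X$ shows that $X-\log(1+X)\ge\beta X-\beta^2$. Choose $\beta=rm/4=(r/\rho+q)/4$. With \eqref{ids}, this yields
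\[
f_\rho(|e'|)\ge f_\rho(|z'|)-(G\circ b)'+\frac r4g-(1-\alpha)-\frac{r^2}{\rho^2}.
\]
Moreover, for $p=|z'|\le1/r$,
\begin{align*}
F_{\tilde\rho}(\alpha,p)&\le f_{\tilde\rho}(p)+(1-\alpha)\log(1+\tilde\rho p)\\
&\le f_\rho(p)+(1+\Lambda)(1-\alpha),
\end{align*}
where we used $\partial_\rho f_\rho(p)\le\rho p^2$.

The function $G\circ b$ is Lipschitz and periodic, and it vanishes at the left endpoint of each interval $J$ of $\Sigma^c$. Let $b_J\ge0$ be the value of $b$ at the right endpoint. Then $-\int_\Sigma(G\circ b)'=\sum_JG(b_J)$, and so
\begin{multline}\label{contact}
\int_\Sigma\Big(F_{\tilde\rho}(\alpha,|\zeta'|)+\frac r4g\Big)+\sum_JG(b_J)\\
\le\int_\Sigma\Big(f_\rho(|e'|)+3\Lambda(1-\alpha)+\frac{r^2}{\rho^2}\Big).
\end{multline}

\emph{Step 2: the angle of a corner.} Fix $J$. Write $\omega=\omega_J$, $K=\int_J|e'|$, and $b_J=\sin\delta$ with $0\le\delta\le\pi/2$. We claim that
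\begin{equation}\label{corner}
\omega\le K+\delta .
\end{equation}
We average over hyperplanes, as in \cite{Milnor}. Let $z_0,e_0$ and $z_1,e_1$ be the values of $z,e$ at the left and right endpoints of $J$. For a generic unit vector $\xi$, let $[v,w]$ be $1$ if $\langle\xi,v\rangle$ and $\langle\xi,w\rangle$ have opposite signs, and $0$ otherwise. Let $Z$ be the number of zeros of $\langle\xi,e\rangle$ in $J$. Then
\[
[z_0,z_1]+[z_1,e_1]\le[z_0,e_0]+Z .
\]
If $[z_0,z_1]=0$, this is the triangle inequality. Otherwise, since $rz'=e$ on $J$, the function $\langle\xi,e\rangle$ has the sign of $\langle\xi,z_1\rangle$ somewhere in $J$. Then $Z\ge[e_0,z_1]+[z_1,e_1]$, while $[z_0,e_0]+[e_0,z_1]=1$.

The mean of $[v,w]$ over $\xi$ is the angle between $v$ and $w$ divided by $\pi$. By Crofton's formula, the mean of $Z$ is $K/\pi$. Thus $\omega+(\pi/2-\delta)\le\pi/2+K$, which is \eqref{corner}.

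\emph{Step 3: the intervals without contact.} For $0\le\psi\le\pi/2$,
\[
G(\sin\psi)=\rho\psi-\int_0^\psi\frac{\rho r\,d\varphi}{r+\rho\cos\varphi}\ge(\rho-r\Lambda)\psi .
\]
Indeed, the integrand increases, and $\cos\varphi\ge1-2\varphi/\pi$ bounds its mean over $[0,\pi/2]$ by $r\log(1+\rho/r)$.

Take $\psi=\min\{\delta,\omega\}$, so that $G(b_J)\ge G(\sin\psi)$. By \eqref{corner}, $K+\psi-\omega\ge0$. By \eqref{zeta}, $r\psi\le r\omega\le2|J|$. Using \eqref{flow} and then $\rho\ge r$, we obtain
\begin{align*}
\int_Jf_\rho(|e'|)+G(b_J)&\ge\rho(K+\psi)-\tfrac r2K-4\Lambda|J|\\
&\ge\rho\omega+\tfrac r2K-6\Lambda|J|\\
&\ge\tilde\rho\omega+\tfrac r4\textstyle\int_Jg-9\Lambda|J| .
\end{align*}
The last line uses $r\int_Jg\le rK+|J|$. Now $\tilde\rho\omega=\int_JF_{\tilde\rho}(\alpha,|\zeta'|)$ and $|J|=\int_J(1-\alpha)$. Sum over $J$ and combine with \eqref{contact}. The terms $G(b_J)$ cancel, and the lemma follows. \eop

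\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:depth}}

By \eqref{lin} and item 2 of Proposition \ref{prop:flow},
\[
\A(\Phi_{\tau_1}y,x^1)\le2r_1L .
\]
If level $1$ moves, then $r_1\le L/4$ by \eqref{length}, and so $\df_{r_1}(y,x^1)\le2r_1L$ as well. This settles Theorem \ref{thm:main} and item 1 of Theorem \ref{thm:depth} for $n=1$.

Let $n\ge2$, and suppose first that level $n-1$ moves. Put $\rho_k=\sqrt{2\tau_k}$ and $\Lambda=\log(3+L/r_n)$. By H2 and \eqref{length}, $r_{k+1}\le\rho_k\le L/4$ for $1\le k<n$, and $\rho_n\le L$. Define
\[
B_k=10\Lambda+\sum_{j=k}^{n-1}r_{j+1}^2/\rho_j^2,\qquad1\le k\le n .
\]
Since $X\le2\log(1+X)$ on $[0,1]$,
\[
B_1\le10\Lambda+4\log(\rho_n/r_1)\le14\Lambda .
\]

Consider the functional equal to $\F_{\rho_k}(c)+B_kL(c)$ on regular routes, to $0$ on constants, and to $+\infty$ on other routes. Let $\G_k\ge0$ be its lower semicontinuous envelope for uniform convergence. By Lemma \ref{lem:rec}, every follower satisfies $\G_k(x)\le\F^*_{\rho_k}(x)+B_kL(x)$. In particular, $F_\rho(a,p)\le\rho p$, \eqref{pyth} and \eqref{zeta} give
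\[
\G_1(x^1)\le\tfrac\pi2L+14\Lambda L\le16\Lambda L .
\]

Let $c$ be regular, and let $x$ be a follower of $c$ with radius $r_{k+1}$, where $1\le k<n$. Lemmas \ref{lem:def} and \ref{lem:ent}, with the choice of $B_k$, give
\begin{equation}\label{step}
\frac{\df_{r_{k+1}}(c,x)}{16r_1}+\G_{k+1}(x)\le\F_{\rho_k}(c)+B_kL(c).
\end{equation}
Assume inductively that $\G_k(x^k)<\infty$. As $x^k$ is nonconstant, there are regular $c_j\to x^k$ for which the right side of \eqref{step} tends to $\G_k(x^k)$. Their lengths are bounded.

Let $x_j$ be followers of $c_j$. If level $k+1$ moves, then $x_j\to x^{k+1}$ uniformly by \eqref{stab}. If it rests, the same holds along the nonconstant $x_j$, and $\G_{k+1}(x^{k+1})=0$. In both cases $\A(x_j,x^{k+1})\to0$ and $\liminf\G_{k+1}(x_j)\ge\G_{k+1}(x^{k+1})$. The defect is continuous for $\A$, so
\[
\df_{r_{k+1}}(x^k,x^{k+1})\le16r_1\big(\G_k(x^k)-\G_{k+1}(x^{k+1})\big).
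\]
Summing over $k$ gives
\begin{equation}\label{sum}
\sum_{k=1}^n\df_{r_k}(x^{k-1},x^k)\le2r_1L+256r_1\Lambda L\le E_n .
\end{equation}

By items 1 and 3 of Proposition \ref{prop:flow},
\[
\A(x^n,\Phi_{\tau_n}y)\le\sum_{k=1}^n\A\big(x^k,\Phi_{r_k^2/2}x^{k-1}\big)\le E_n .
\]
If instead the first resting level is $l<n$, then
\[
\A(x^n,\Phi_{\tau_n}y)=\A(\Phi_{\tau_n}y)\le\A(\Phi_{\tau_l}y)\le E_l\le E_n ,
\]
the case of constant $y$ being trivial. This proves Theorem \ref{thm:main}. Summing the second entries of the defects in \eqref{sum} proves item 1 of Theorem \ref{thm:depth}.

For item 2, recall the theorem of Gage, Hamilton and Grayson \cite{GH,Grayson}: a regular planar Jordan curve $c$ enclosing area $A$ stays embedded under the flow, encloses area $A-2\pi\tau$, and shrinks to a point at $\tau=A/2\pi$. Hence
\begin{equation}\label{jordan}
\A(\Phi_\tau c)=(A-2\pi\tau)_+\qquad(\tau\ge0).
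\end{equation}
A rectifiable Jordan curve is a uniform limit of regular Jordan curves with bounded lengths and converging areas. One may take suitably parametrized images of concentric circles under a Riemann map. By \eqref{lin} and contraction, \eqref{jordan} therefore holds for $c=y$.

If level $n$ rests, Theorem \ref{thm:main} now gives $A-2\pi\tau_n\le E_n$. If it moves, item 1 gives $2\pi\tau_n\le A+E_n$. \eop

\subsection{Proof of Theorem \ref{thm:point}}

We use the squared distance as a barrier, in the spirit of \cite{AS}. Let $\phi(x,\tau)=\frac12\operatorname{dist}(x,\Gamma_\tau)^2$. For $x$ near $\Gamma_\tau$, let $x-w$ be the nearest point of $\Gamma_\tau$. Evaluate $\kappa$ and $\perp$ at that point, and put $\beta=\langle w,\kappa\rangle$. Choose $\delta>0$ such that $\phi$ is smooth and $|\beta|\le\frac12$ within distance $3\delta$ of the flow. There $\nabla\phi=w$, $\partial_\tau\phi=-\beta$, and for unit vectors $z$,
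\[
D^2\phi(z,z)-\partial_\tau\phi=\frac{|z^\perp|^2-\beta^2}{1-\beta}.
\]

Expand $\phi(x+rz,\tau-r^2/2)$ in powers of $r$. If $w=0$ and $z^\perp=0$, this function is $O(r^4)$. In general, the coefficient of $r^3$ is therefore $O(|w|+|z^\perp|)$. The part involving $z^\perp$ is absorbed by the quadratic term, at a cost $O(r^4)$. Thus, if $\langle w,z\rangle\ge0$, $|w|\le2\delta$ and $r$ is small,
\begin{equation}\label{barrier}
\phi(x+rz,\tau-\tfrac12r^2)\ge\phi(x,\tau)-Cr^2(|w|^2+r^2).
\end{equation}

Let $m_k=\max_t\operatorname{dist}(x^k(t),\Gamma_{\tau_k})$, so that $m_0=0$. Suppose that $m_{k-1}\le\delta$ and that the projection of $x^{k-1}$ to $\Gamma_{\tau_{k-1}}$ has degree one. For small $r_1$, the linear interpolation from $(x^{k-1},\tau_{k-1})$ to $(x^k,\tau_k)$ stays within $2\delta$ of the flow. So the projection of $x^k$ also has degree one. In particular it is onto, and level $k$ moves.

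The function $\phi(x^k(t),\tau_k)$ has derivative $\alpha\langle w,z\rangle$ a.e. It has a maximum point at which $|z|=1$ and $\langle w,z\rangle\ge0$. Indeed, if it is nonconstant, some maximum point is a limit of times at which the derivative is positive. If it is constant, almost any time with $\alpha>0$ will do.

Applying \eqref{barrier} at that point gives
\[
m_k^2\le m_{k-1}^2+2Cr_k^2(m_k^2+r_1^2).
\]
Since $\sum r_k^2\le2\bar\tau$, the discrete Gronwall inequality gives $m_k\le C'r_1$. This is at most $\delta$ for small $r_1$, which closes the induction. As the projections are onto, the Hausdorff distance is at most $m_n$. \eop

\section{Crowd motion examples}\label{sec:ex}

In this section $d=2$ and all radii equal $r$.

\subsection{Leading the last level around an obstacle}

The coordinator wants the periodic route of level $n$ to wind around every point of an open disk of radius $P>0$, and minimizes the duration of a lap under $|\dot y|\le V$. Let $T_n$ be the infimum, and put $Q=(P^2+nr^2)^{1/2}$. We claim that, for every $n$,
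\begin{equation}\label{time}
2\pi Q-4r\le VT_n\le2\pi Q .
\end{equation}

A circle of radius $\rho>r$ has as its follower the concentric circle of radius $(\rho^2-r^2)^{1/2}$. On circles, therefore, the hierarchy and the flow agree exactly. The circle of radius $Q$ gives the upper bound.

For the lower bound consider one level, with loss of length $\Delta$. By \eqref{pyth}, $r\int_{\Sigma^c}|\dot z|\le\Delta$. Together with \eqref{zeta} and $\int|\dot\zeta|\ge2\pi$, this gives
\[
r\int|\dot z|\ge2\pi r-(\pi/2-1)\Delta .
\]
By \eqref{length}, the squared length drops by at least $4\pi^2r^2-8r\Delta$. The convex hull of $x^n$ contains the obstacle, so $L(x^n)\ge2\pi P$. Summing over the levels gives $L^2+8rL\ge4\pi^2Q^2$, and \eqref{time} follows.

Thus a circular route is optimal within $4r/V$ at every depth. Its radius grows like $r\sqrt n$, although the constraints alone allow a distance $nr$ between the coordinator and level $n$.

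\subsection{The order of the error}

Let $y$ run counterclockwise around an equilateral triangle of side
\[
\ell=r\Big(\sqrt2+\log\frac{\tan(\pi/8)}{\tan(\pi/24)}\Big)\approx2.5604\,r .
\]
Suppose that $z$ is a unit vector lagging behind $e$ by the angle $\pi/12$ at the end of a side. After the corner the lag is $3\pi/4$, and contact is lost. The vector $z$ crosses a chord of length $\sqrt2$, and contact resumes with lag $\pi/4$. The lag $\varphi$ then obeys $r\varphi'=-\sin\varphi$, and returns to $\pi/12$ exactly at the end of the side. This describes the periodic follower.

The curve $z$ consists of three chords subtending $\pi/2$ and three arcs of length $\pi/6$, so $S(z)=3/2+\pi/4$. Since $\dot x^1$ is parallel to $z$,
\[
S(x^1)=S(y)-r^2S(z)>0.55\,r^2 .
\]
On the other hand, $S(y)=\sqrt3\,\ell^2/4<\pi r^2$, so the flow is extinct at time $r^2/2$.

Now let the coordinator run through the triangle $N$ times per period. The flow is still extinct at time $r^2/2$, as one sees from the $N$-fold covers of regular approximations of the triangle. The length and the signed area of the follower are multiplied by $N$. Therefore
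\[
\A(x^1,\Phi_{r^2/2}y)>0.55\,Nr^2>rL/15 ,
\]
with $L/r$ arbitrarily large. The factor $rL$ in Theorem \ref{thm:main} cannot be replaced by one of smaller order.

\section{Conclusion}\label{sec:con}

Under H1--H3, a chain of sweeping balls transmits a periodic command through the curve shortening flow, with an error controlled by length and radii alone. For a simple planar route, the enclosed area determines, up to that error, how many levels the command reaches.

We do not know whether the logarithm in Theorem \ref{thm:main} can be removed. The pointwise estimate has been proved only while the flow is smooth and embedded. It also remains to treat an ambient drift, a truncation $M<V$ that forces the levels to spend effort, and several chains coupled by non-overlapping constraints as in \cite{CKMNP}.

\end{document}
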